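\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\hat}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\title{Non-dominated sorting of generic two-objective problems\\ and the limits of PDE-based ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calder, Esedo\=glu and Hero used a Hamilton--Jacobi continuum limit to design a fast algorithm for approximate non-dominated sorting. We study how far this approach extends in the model that motivates it, for two generic smooth objectives of $m\ge2$ variables sampled uniformly from a cube. The Hamilton--Jacobi limit holds for $m\ge4$. For $m=2$ and $m=3$, the Pareto depth of $n$ samples, divided by $n^{2/3}$ and $\sqrt{n\log n}$ respectively, converges to a different variational limit, which is nonzero on an open set of problems. For $m=2$ and every $\eps>0$, we construct an open set of problems on which the algorithm asymptotically orders at most a fraction $\eps$ of all pairs correctly, while sorting a subsample orders at least $1-\eps$. This holds whenever the subsample size $k$ and the grid spacing $h$ satisfy $h\to0$ and $kh^{3/2}\to\infty$, and the exponent $3/2$ is sharp.
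\end{abstract}

\section{Introduction}

Non-dominated sorting is the standard way to rank candidate solutions of a multiobjective optimization problem. Given points $X_1,\dots,X_n\in\R^2$ with the componentwise order $\leqq$, one gives rank one to the minimal points, deletes them, and repeats. The points of equal rank form a Pareto front. The rank of $X_i$ equals $u_n(X_i)$, where the \emph{Pareto depth} $u_n(y)$ is the largest size of a chain, or totally ordered set, of sample points below $y$.

For independent uniform points in a square, Hammersley~\cite{H} showed that the longest chain has length asymptotic to $c\sqrt n$. Logan and Shepp~\cite{LS} and Vershik and Kerov~\cite{VK} found that $c=2$, and Deuschel and Zeitouni~\cite{DZ} gave a variational formula for smooth positive densities. Calder, Esedo\=glu and Hero~\cite{CEH1} then proved that $n^{-1/2}u_n$ converges uniformly to the nondecreasing viscosity solution of
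\[
\text{(P)}\qquad U_{y_1}U_{y_2}=f\ \text{ in }\R^2_+,\qquad U=0\ \text{ on }\partial\R^2_+,
\]
when the density $f$ is uniformly continuous on a bounded Lipschitz domain in $\R^2_+$ and zero elsewhere. A second proof appears in~\cite{C1}, and rates for positive Lipschitz densities in~\cite{C2,CC}.

In~\cite{CEH2} the same authors proposed \emph{PDE-based ranking}: form a histogram of $k$ of the $n$ points on a grid of spacing $h$, solve (P) by an upwind scheme, and rank all the points by the solution. In their experiments it was slightly more accurate than \emph{subset ranking}, which sorts the $k$ points and interpolates, and which they describe as lacking theoretical support. They motivate their hypothesis on $f$ by the model $X_i=F(\xi_i)$, where $F$ is the vector of objectives and the $\xi_i$ are uniform on the feasible set, and they make no claim for irregular densities. However, a smooth $F$ can produce a density that is unbounded along a curve of critical values. Singularities along curves are known to lengthen chains. For densities of order $|y_1-y_2|^{\alpha}$ with $-1<\alpha<0$, Dubach~\cite{D} showed that the expected longest chain has order $n^{1/(\alpha+2)}$ up to logarithmic factors; see also the survey~\cite{BFW}.

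Here we study this model for a generic smooth map $F:[0,1]^m\to\R^2$ with $m\ge2$. For $m\ge4$ the density is continuous and (P) applies. For $m=2,3$ we prove in Theorem~\ref{thm:limit} that, almost surely and uniformly,
\[
\frac{u_n}{\kappa n^{2/3}}\to V\quad(m=2),\qquad
\frac{u_n}{2\sqrt{n\log n}}\to V\quad(m=3).
\]
The constant $\kappa$ is universal. The limit $V$ is given by a variational formula on the curves where the gradients of the two objectives point in the same direction. In both cases it is nonzero on an open set of problems, and for $m=2$ it is nonzero as soon as one objective has a nondegenerate interior minimum. The exponent $2/3$ is Dubach's exponent for $\alpha=-1/2$. What is new is the limit theorem, the form of $V$, and the consequence for ranking.

That consequence is Theorem~\ref{thm:fail}. For $m=2$ and any $\eps>0$, there is an open set of problems on which PDE-based ranking asymptotically reverses all but a fraction $\eps$ of the pairs, whenever $h\to0$ and $kh^{3/2}\to\infty$. This range contains every choice of parameters for which the error bound proposed in~\cite{CEH2} tends to zero. On the same problems subset ranking gets all but a fraction $\eps$ of the pairs right. If instead $k\to\infty$ and $kh^{3/2}\to0$, the scheme recovers $V$, because it then does little more than sort the subsample.

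Section~\ref{sec:model} describes the model and defines $V$. Section~\ref{sec:limit} proves the continuum limit, and Section~\ref{sec:fast} treats the two ranking algorithms. The case $m\ge4$ is in the Appendix.

\section{The sampling model}\label{sec:model}

We begin with notation. Let $\K=[0,1]^m$ and $\one=(1,1)$, and let $F=(F_1,F_2)$ be smooth on a neighborhood of $\K$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\K$, and set $X_i=F(\xi_i)$. For $E\subset\K$, we write $\ell_n(E)$ for the length of a longest chain in $\{X_i: i\le n,\ \xi_i\in E\}$, and $\mu_E$ for the image under $F$ of Lebesgue measure on $E$. Squares in $\R^2$ have sides parallel to the axes. A \emph{path} in a grid is a sequence of cells, each immediately above or to the right of the previous one. Every chain lies on a path. Constants $C$ may depend on $F$.

Let $\Sigma=\{x\in\K:\operatorname{rank}DF(x)<2\}$. A point of $\Sigma$ is a \emph{fold} or a \emph{cusp} if, in suitable smooth coordinates $(t,s)\in\R\times\R^{m-1}$ centered there and suitable smooth coordinates on $\R^2$, the map $F$ is respectively
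\begin{equation}\label{eq:normal}
\Big(t,\ \sum_{i\ge1}\pm s_i^2\Big)\qquad\text{or}\qquad
\Big(t,\ s_1^3-ts_1+\sum_{i\ge2}\pm s_i^2\Big).
\end{equation}
Let $Z$ consist of the cusps, the critical points of $F_1$ and $F_2$ in $\K$, and $\Sigma\cap\partial\K$. We assume the following.
\begin{itemize}
\item[(G)] Every point of $\Sigma$ is a fold or a cusp, $Z$ is finite, and $F$ is injective on the complement of a finite subset of $\Sigma$. If $m\ge4$, the restriction of $F$ to each facet of $\K$ also has only folds and cusps.
\end{itemize}
By the classical theory of maps into the plane, (G) holds on an open and dense subset of $C^\infty(\K;\R^2)$; see~\cite{W,L,GG}.

Under (G), the set $\Sigma\setminus Z$ is a finite union of open arcs of folds. At a fold the kernel of $DF$ is transverse to $\Sigma$, so $F_1$ and $F_2$ have nonzero derivatives along each arc. The image of an arc is thus a graph $y_2=\phi(y_1)$ with $\phi'\ne0$, and $\nabla F_2=\phi'\nabla F_1$ on the arc. The arcs with $\phi'<0$ form the familiar Pareto critical set~\cite{Wan}. It is the other arcs that govern sorting. On them we define
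\[
N=\frac{\nabla F_1}{|\nabla F_1|}=\frac{\nabla F_2}{|\nabla F_2|},\qquad
B=\Big(\frac{D^2F_2}{|\nabla F_2|}-\frac{D^2F_1}{|\nabla F_1|}\Big)\Big|_{N^\perp}.
\]
Thus $B$ is the difference of the second fundamental forms of two tangent level sets. It is nondegenerate at a fold.

From now until the Appendix, $m\in\{2,3\}$. Let $\Gamma$ be the union of the arcs on which $\phi'>0$ and, if $m=3$, also $\det B<0$. Define a measure on $\Gamma$ by
\begin{equation}\label{eq:nu}
d\nu=|\det B|^{-\frac1{m+1}}\,|N\cdot dx|,
\end{equation}
let $\bar\nu$ be its image under $F$, and set
\begin{equation}\label{eq:V}
V(y)=\sup\big\{\bar\nu(\C):\ \C\subset\{z:z\leqq y\}\text{ is a compact chain}\big\}.
\end{equation}

The coordinates in \eqref{eq:normal} need not respect $\leqq$, so we also use a second normal form. Near a point of $\Sigma\setminus Z$, the function $\phi^{-1}\circ F_2-F_1$ and its gradient vanish on $\Sigma$. The Morse lemma with parameter $t=F_1$ gives coordinates on $\K$ in which
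\begin{equation}\label{eq:chart}
F(t,s)=\big(t,\ \phi(t+q(s))\big),\qquad dx=\rho(t,s)\,dt\,ds.
\end{equation}
Here $q=\pm s^2/2$ if $m=2$, and $q=s_1s_2$ or $q=\pm|s|^2/2$ if $m=3$. A \emph{box} is a set $I\times[-r,r]^{m-1}$ in such a chart, where $I$ is a compact interval. On $\Gamma$, the Hessian of $\phi^{-1}\circ F_2-F_1$ on $N^\perp$ is $|\nabla F_1|B$, while $|\det D^2q|=1$. Therefore
\begin{equation}\label{eq:rho}
\rho(t,0)=|\nabla F_1|^{-\frac{m+1}2}|\det B|^{-\frac12},\qquad
d\nu=\rho(t,0)^{\frac2{m+1}}\,dt .
\end{equation}

It remains to define $\kappa$. For $R\ge1$, let $\Lambda_R(T)$ be the expected length of a longest chain in the image, under $(t,s)\mapsto(t,t+s^2/2)$, of a unit Poisson process on $[0,T]\times[-R,R]$. It is subadditive in $T$, so we may set
\[
\kappa_R=\lim_{T\to\infty}\Lambda_R(T)/T,\qquad \kappa=\sup_{R\ge1}\kappa_R .
\]
The sets $[2j,2j+1]\times[-1,1]$ have ordered images, so $\kappa>0$. Lemma~\ref{lem:local} shows that $\kappa<\infty$. We write
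\[
a_n=\kappa n^{2/3}\quad(m=2),\qquad a_n=2\sqrt{n\log n}\quad(m=3).
\]

\section{The continuum limit}\label{sec:limit}

We first compute the longest chain in a box around $\Gamma$. We then show that the rest of $\K$ is negligible, and assemble the boxes by a compactness argument.

For a finite measure $\mu$ on $\R^2$, let $\Lambda(\mu)$ be the expected length of a longest chain in a Poisson process of intensity $\mu$. This functional is monotone and subadditive, and $\Lambda(\mu)\le\mu(\R^2)$. We use two known results. First, if $\mu$ is uniform on a rectangle with sides parallel to the axes and has mass $M\to\infty$, then~\cite{LS,VK}
\begin{equation}\label{eq:ulam}
\Lambda(\mu)=(2+o(1))\sqrt M.
\end{equation}
Second, the concentration inequality for configuration functions~\cite{BLM} gives
\[
\mathbb P\big(|\ell_n(E)-\E\ell_n(E)|\ge t\big)\le2\exp\big(-t^2/(2\E\ell_n(E)+t)\big).
\]
The sequence $\E\ell_n(E)$ is nondecreasing, and deleting a random point shows that $\E\ell_n(E)/n$ is nonincreasing. Replacing $n$ by a Poisson variable of mean $n$ therefore changes the expectation by a factor $1+O(n^{-1/2})$. By the Borel--Cantelli lemma, for each fixed Borel set $E$,
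\begin{equation}\label{eq:conc}
\ell_n(E)=(1+o(1))\Lambda(n\mu_E)+o(\sqrt n)\quad\text{almost surely.}
\end{equation}

\subsection{Analysis near the critical set}

The first lemma is a standard path-counting bound; compare~\cite{DZ,D}.

\begin{lemma}\label{lem:path}
Let $\mu$ be supported in a square of side $L$. If every square of side $w$ has mass at most $M$, then $\Lambda(\mu)\le4(1+M)(1+L/w)$. In particular, if $\mu$ has a density bounded by $D$, then $\Lambda(\mu)\le8(1+L\sqrt D)$.
\end{lemma}
\begin{proof}
Cover the support by a $p\times p$ grid of cells of side $w$, with $p\le1+L/w$. There are at most $4^p$ maximal paths, each with fewer than $2p$ cells. The number $W_\pi$ of points on a path $\pi$ satisfies $\E e^{W_\pi}\le e^{4pM}$. By Jensen's inequality, $\E\max_\pi W_\pi\le p\log4+4pM$. For the last claim take $w=D^{-1/2}$.
\end{proof}

If $E$ is compact and disjoint from $\Sigma$, then $\mu_E$ has a bounded density, so $\Lambda(n\mu_E)=O(\sqrt n)$. In particular, changing the radius $r$ of a box has no effect at the scale $a_n$.

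\begin{lemma}\label{lem:local}
We have $\kappa<\infty$. If $E$ is a box around an arc of $\Gamma$, then $\ell_n(E)/a_n\to\nu(E)$ almost surely.
\end{lemma}
\begin{proof}
By \eqref{eq:conc} it suffices to study $\Lambda(n\mu_E)$. Since $\phi$ is increasing, we may replace it by the identity. Assume first that $\rho$ is constant.

Let $m=2$. The reflection $t\mapsto-t$ reverses the order and exchanges the two signs of $q$, so we may take $q=s^2/2$. Set $w=(n\rho)^{-2/3}$. Dividing $t$ by $w$ and $s$ by $\sqrt w$ shows that the part of $E$ with $|s|\le R\sqrt w$ has expected longest chain $\Lambda_R(|I|/w)$. The image of the remaining part has intensity at most $2n\rho/(R\sqrt w)=2/(Rw^2)$ and lies in a fixed square. By Lemma~\ref{lem:path},
\[
\kappa_R|I|\le\liminf_{n\to\infty} w\Lambda(n\mu_E)\le\limsup_{n\to\infty} w\Lambda(n\mu_E)\le\kappa_R|I|+CR^{-1/2}.
\]
The middle terms do not depend on $R$. Hence $\kappa<\infty$, and sending $R\to\infty$ gives $\Lambda(n\mu_E)/a_n\to\rho^{2/3}|I|$.

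Let $m=3$, so that $q=s_1s_2$. The density of $\mu_E$ at $(t,t+v)$ is $2\rho\log(r^2/|v|)$ for $t\in I$ and $|v|<r^2$. Place $\lfloor|I|\sqrt n\rfloor$ consecutive squares of side $n^{-1/2}$ along the diagonal. On each of them the density is at least $(1-o(1))\rho\log n$. Concatenating their chains and using \eqref{eq:ulam}, we find
\[
\Lambda(n\mu_E)\ge(2-o(1))|I|\sqrt{\rho n\log n}.
\]
For the upper bound, the strip $|v|\le(\sqrt n\log n)^{-1}$ contains $O(\sqrt n)$ points on average. Outside it the density is at most $(1+o(1))\rho\log n$, and the support lies in a rectangle with sides $|I|$ and $|I|+2r^2$. Thus \eqref{eq:ulam} gives $\limsup\Lambda(n\mu_E)/a_n\le\rho^{1/2}(|I|+2r^2)$. The left side does not depend on $r$, so the limit is $\rho^{1/2}|I|$.

For variable $\rho$, divide $I$ into short intervals and take $r$ small, so that $\rho$ is nearly constant on each smaller box. Monotonicity and subadditivity give the upper bound $\int_I\rho(t,0)^{2/(m+1)}dt$, which is $\nu(E)$ by \eqref{eq:rho}. For the lower bound leave small gaps between the intervals. Since $|q|\le r^2$, the chains in successive boxes can be concatenated once $2r^2$ is less than the gaps.
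\end{proof}

To control the cusps, set $\psi(w)=w^{3/2}$ if $m=2$, and $\psi(w)=w^2\log(2+1/w)$ if $m=3$.

\begin{lemma}\label{lem:mass}
Let $Q$ denote any square of side $w\le1$. A point of $\K$ that is not a cusp has a neighborhood $E$ with $\mu_E(Q)\le C\psi(w)$. A cusp $x_0$ has a punctured neighborhood that is a union of shells $E_\tau$, indexed by small dyadic $\tau$, such that
\[
|F-F(x_0)|\le C\tau^2\text{ on }E_\tau,\qquad |E_\tau|\le C\tau^{3m/2},\qquad \mu_{E_\tau}(Q)\le C\tau^{-1/2}\psi(w).
\]
For every $\tau_0$, the shells with $\tau\le\tau_0$ still cover a punctured neighborhood of $x_0$.
\end{lemma}
\begin{proof}
Smooth changes of coordinates affect only the constants, so we may write $F=(t,v(t,s))$. Consider a compact set on which every critical point of $s\mapsto v(t,s)$ is nondegenerate. By the Morse lemma with parameter and a direct computation for $q$, the set of $s$ for which $v(t,s)$ lies in a given interval of length $b>0$ has measure at most $C\psi(b)/b$, uniformly in $t$. So the preimage of an $a\times b$ rectangle has measure at most $Ca\psi(b)/b$. This proves the first claim.

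At a cusp use \eqref{eq:normal}. The dilation that multiplies $t$ by $\tau^2$, $s_1$ by $\tau$, and the other $s_i$ by $\tau^{3/2}$ multiplies $v$ by $\tau^3$ and volume by $\tau^{3m/2}$. Let $E_1$ be the closure of the difference between $[-1,1]^m$ and its dilate with $\tau=1/2$, and let $E_\tau$ be the dilates of $E_1$. The only degenerate critical point is the origin, so the rectangle bound holds on $E_1$. Taking $a=w\tau^{-2}$ and $b=w\tau^{-3}$ gives
\[
\mu_{E_\tau}(Q)\le C\tau^{3m/2+1}\psi(w\tau^{-3})\le C\tau^{-1/2}\psi(w).\qedhere
\]
\end{proof}

Let $\lambda(E)=\limsup_n\ell_n(E)/a_n$. By \eqref{eq:conc} this is almost surely equal to a constant, which is a monotone and finitely subadditive function of $E$.

\begin{lemma}\label{lem:upper}
We have $\lambda(\K)<\infty$, and $\lambda(E)\le\nu(E)$ for every compact $E\subset\K$.
\end{lemma}
\begin{proof}
We first show that every point has neighborhoods on which $\lambda$ is arbitrarily small. Take $w=1/a_n$, so that $n\psi(w)\le C$. Around a point that is not a cusp, Lemmas~\ref{lem:path} and~\ref{lem:mass} give $\lambda\le Cr$ for a ball of small radius $r$. At a cusp, a shell with $\tau^2\ge w$ satisfies $\Lambda(n\mu_{E_\tau})\le C\tau^{3/2}a_n$. The smaller shells together contain at most $Cnw^{3m/4}=O(1)$ points on average. Hence $\lambda\le C\tau_0^{3/2}$ on the union of the shells with $\tau\le\tau_0$. By compactness, $\lambda(\K)<\infty$.

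Next we show that every $x\notin\Gamma\cup Z$ has a neighborhood with $\lambda=0$. If $x\notin\Sigma$, or if $m=3$ and $q$ is definite, the image of a neighborhood has bounded density and Lemma~\ref{lem:path} applies. Otherwise $\phi'<0$. By \eqref{eq:chart}, two comparable points of a box of radius $r$ then satisfy $|t-t'|\le2r^2$. Every chain in the box therefore lies in one of finitely many smaller boxes whose images have diameter at most $Cr^2$. Lemmas~\ref{lem:path} and~\ref{lem:mass} give $\lambda\le Cr^2$ for each of these, and hence for the whole box. This value does not depend on $r$, so it is zero.

Now remove from $E$ an open neighborhood of $Z$ with $\lambda<\eps$. What is left meets $\Gamma$ in a compact set. Cover that set by the interiors of finitely many boxes whose $\nu$-measures sum to at most $\nu(E)+\eps$. The remainder is compact and misses $\Gamma\cup Z$, so it has $\lambda=0$. Lemma~\ref{lem:local} gives $\lambda(E)\le\nu(E)+2\eps$.
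\end{proof}

\subsection{Convergence of the Pareto depth}

\begin{theorem}\label{thm:limit}
Let $m\in\{2,3\}$ and let $F$ satisfy (G). Then $V$ is bounded and continuous, and $u_n/a_n\to V$ uniformly on $\R^2$, almost surely.
\end{theorem}
\begin{proof}
Let $A\subset\Gamma$ be a compact arc whose image has endpoints $p\leqq p'$. We can exhaust all but an arbitrarily small part of $\nu(A)$ by finitely many disjoint compact arcs in the interior of $A$, each within a chart. Thin boxes around these arcs have ordered images between $p$ and $p'$. By Lemma~\ref{lem:local}, almost surely
\begin{equation}\label{eq:arc}
\text{the sample has a chain of length }(\nu(A)-o(1))a_n\text{ between $p$ and $p'$.}
\end{equation}
In particular $\nu(A)\le\lambda(\K)$. Since $\Gamma$ has finitely many components, $\nu$ is finite. The measure $\bar\nu$ gives no mass to horizontal or vertical lines. Also, $|V(y)-V(y')|$ is at most the mass of the horizontal and vertical strips between $y$ and $y'$. So $V$ is bounded and uniformly continuous.

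For the lower bound, fix $y$ and a compact chain $\C$ below $y$. By (G), there are finitely many compact arcs $A_j\subset\Gamma$ with pairwise disjoint images that carry all but $\eps$ of the mass of $\nu$. These images are a positive distance apart, and $|z-z'|\le|(z_1+z_2)-(z_1'+z_2')|$ on $\C$. As we move up the ordered set $\C\cap\bigcup_jF(A_j)$, the index $j$ therefore changes only finitely often. Replace each maximal run with constant index by the arc of $F(A_j)$ that joins its first and last points. The resulting arcs are ordered, lie below $y$, and have total mass at least $\bar\nu(\C)-\eps$. Concatenating the chains in \eqref{eq:arc} and optimizing gives $\liminf u_n(y)/a_n\ge V(y)$.

For the upper bound, cover the part of $F(\K)$ below $y$ by a finite grid of closed cells of side $\delta$ with upper right corner $y$. The grid lines are $\bar\nu$-null. Applying Lemma~\ref{lem:upper} to the preimage of each cell gives
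\[
\limsup_{n\to\infty}u_n(y)/a_n\le\bar\nu(\C_\delta),
\]
where $\C_\delta$ is the union of the cells of a path of largest mass. Along a sequence $\delta\to0$, the sets $\C_\delta$ converge in the Hausdorff metric to a compact set $\C$ below $y$. Two incomparable points of $\C$ would produce two incomparable cells on one path, so $\C$ is a chain. Since $\bar\nu$ is finite, $\limsup\bar\nu(\C_\delta)\le\bar\nu(\C)\le V(y)$ along this sequence.

Thus, almost surely, $u_n/a_n\to V$ at all rational points. The functions are monotone and $V$ is continuous, so the convergence is uniform on a square that contains $F(\K)$ in its interior. Both $u_n$ and $V$ are unchanged by projection onto that square.
\end{proof}

The limit is nonzero exactly when $\Gamma\ne\emptyset$, and this condition persists under small perturbations of $F$. In that case $n^{-1/2}u_n$ is unbounded, so the Hamilton--Jacobi limit fails. For $m=3$, an example is $F=(x_1,\,x_1+(x_2-\frac12)(x_3-\frac12))$, which has $(2+o(1))\sqrt{n\log n}$ Pareto fronts.

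For $m=2$, suppose that $F_2$ has a nondegenerate interior critical point. There $\nabla F_1\neq0$ by (G), and the implicit function theorem gives a curve of solutions of $\nabla F_2=\theta\nabla F_1$ for small $\theta>0$. Hence $\Gamma\ne\emptyset$.

As an illustration, take the common test problem $F=(|x-a|^2,|x-b|^2)$, with $a=(\frac13,\frac12)$ and $b=(\frac23,\frac12)$. The set $\Gamma$ consists of the two outer thirds of the line through $a$ and $b$. At distance $r$ from the nearer center, $|B|^{-1}=r+3r^2$. The two points with the same $r$ have incomparable images, so for $y\in F(\K)$,
\[
V(y)=\int_0^{r(y)}(r+3r^2)^{1/3}\,dr,\qquad
r(y)=\min\Big\{\tfrac13,\ \big(\sqrt{\max(y_1,y_2)}-\tfrac13\big)_+\Big\}.
\]
To leading order, the rank depends only on the worse of the two objective values.

\section{Fast approximate non-dominated sorting}\label{sec:fast}

A change of normalization alone would not harm a ranking algorithm. We now show that for $m=2$ the order itself can be wrong.

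We recall the algorithm of~\cite{CEH2}. Fix a square with $F(\K)$ in its interior and a grid of spacing $h$ on it. Choose $k\le n$ of the points $X_i$ at random, and let $\hat p_z$ be the fraction of them in the cell $z+[0,h)^2$. Let $\hat U_h$ be the nondecreasing grid function that vanishes along the left and bottom sides and solves
\[
\text{(S)}\qquad\big(\hat U_h(z)-\hat U_h(z-he_1)\big)\big(\hat U_h(z)-\hat U_h(z-he_2)\big)=\hat p_z .
\]
It is then interpolated. We only require that the values on the cell with upper right corner $z$ lie between $\hat U_h(z-h\one)$ and $2\hat U_h(z)$. Both interpolation rules in~\cite{CEH2} have this property. One factor in (S) is at least $\hat p_z^{1/2}$ and the other is at most $\hat p_z^{1/2}$, so
\begin{equation}\label{eq:scheme}
\hat U_h(z-h\one)+\hat p_z^{1/2}\le\hat U_h(z)\le\max_{i}\hat U_h(z-he_i)+\hat p_z^{1/2}.
\end{equation}

By subset ranking we mean ranking by the Pareto depth $\hat u_k$ of the $k$ chosen points. These points are again independent samples, so Theorem~\ref{thm:limit} gives $\hat u_k/a_k\to V$ uniformly in probability, however slowly $k\to\infty$. As in~\cite{CEH2}, the \emph{accuracy} $\operatorname{Acc}(v)$ of a function $v$ is the fraction of the pairs $i<j\le n$ for which
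\[
\big(u_n(X_i)-u_n(X_j)\big)\big(v(X_i)-v(X_j)\big)>0 .
\]
Throughout, $k$ and $h$ are deterministic functions of $n$.

\subsection{The scheme near a fold}

Sorting weights a fold by $\rho^{2/3}dt$. The next lemma shows that, up to constants, the scheme weights it by
\begin{equation}\label{eq:sigma}
d\sigma=\rho(t,0)^{1/2}dt=|\nabla F_1|^{1/4}|B|^{-1/4}\,|N\cdot dx|.
\end{equation}

\begin{lemma}\label{lem:scheme}
There are absolute constants $0<c_1<C_1$ with the following property. Let $m=2$, let $F$ satisfy (G), and suppose that at every point of $\Sigma$ we have $\nabla F_2=\theta\nabla F_1$ for some $\theta\in[\frac12,2]$. Fix $\eta>0$, a compact arc $A\subset\Gamma$, and a compact set $E\subset\K$ with $\sigma(E)>0$. If $h\to0$ and $kh^{3/2}\to\infty$, then with probability tending to one, for all $y\in F(\K)$,
\begin{align}
h^{1/4}\hat U_h(y)&\ge c_1\sigma(A)&&\text{if }F(x)+\eta\one\leqq y\text{ for all }x\in A,\label{eq:low}\\
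h^{1/4}\hat U_h(y)&\le C_1\sigma(E)&&\text{if }\{x\in\K:F(x)\leqq y+\eta\one\}\subset E.\label{eq:up}
\end{align}
\end{lemma}
\begin{proof}
Write $p_z=\E\hat p_z$. Choose points along $A$ whose parameters $t_j$ are spaced $20h$ apart. The set $\{|t-t_j|\le h,\ |s|\le\sqrt h\}$ has area $(4+o(1))\rho(t_j,0)h^{3/2}$. Since $\phi'\le2$, its image lies within $3h$ of $(t_j,\phi(t_j))$ in each coordinate. So some cell $z_j$ meeting this image has $p_{z_j}\ge c\rho(t_j,0)h^{3/2}$, with $c>0$ absolute. Since $\phi'\ge1/2$, these cells increase strictly in both coordinates. Chebyshev's inequality gives $\mathbb P(\hat p_{z_j}<p_{z_j}/2)\le4/(kp_{z_j})\to0$, uniformly in $j$. By Markov's inequality, with probability tending to one,
\[
\sum_j\hat p_{z_j}^{1/2}\ge\frac12\sum_jp_{z_j}^{1/2}\ge c_1h^{-1/4}\sigma(A).
\]
The left inequality in \eqref{eq:scheme} now gives \eqref{eq:low}.

For the upper bound we first treat the expected masses. For $E'\subset\K$ set
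\[
\lambda'(E')=\limsup_{h\to0}\,h^{1/4}\max_\pi\sum_{Q\in\pi}\mu_{E'}(Q)^{1/2},
\]
where $\pi$ ranges over paths. This set function is monotone and finitely subadditive, and it vanishes on compact sets disjoint from $\Sigma$. For a box, each cell has mass at most $4h^{3/2}\max\rho$, and a path meets the image in at most $3(|I|+r^2)/h+4$ cells. Subdividing $I$ and shrinking $r$ gives $\lambda'\le6\sigma$ on boxes.

By Lemma~\ref{lem:mass}, $\lambda'\le Cr$ on a small ball of radius $r$ around a point that is not a cusp. At a cusp, a shell with $\tau^2\ge h$ contributes at most $C\tau^{7/4}h^{-1/4}$ to a path, and the images of the smaller shells together meet $O(1)$ cells. So every point has neighborhoods on which $\lambda'$ is arbitrarily small. Here $\Sigma=\Gamma\cup Z$, and the covering argument of Lemma~\ref{lem:upper} gives $\lambda'(E)\le6\sigma(E)$.

To control the sampling error, let $\bar p_z=p_z+1/k$ and $W_\pi=\sqrt k\sum_{z\in\pi}\hat p_z\bar p_z^{-1/2}$. This is a sum of $k$ independent variables in $[0,1]$, so $\mathbb P(W_\pi>2\E W_\pi+t)\le e^{-t}$. Its mean is at most $\sqrt k\sum_{z\in\pi}p_z^{1/2}$. There are at most $e^{C/h}$ paths, each with at most $C/h$ cells, and $\hat p_z^{1/2}\le\bar p_z^{1/2}+\hat p_z\bar p_z^{-1/2}$. Hence, with probability at least $1-e^{-1/h}$,
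\[
\sum_{z\in\pi}\hat p_z^{1/2}\le3\sum_{z\in\pi}p_z^{1/2}+\frac{C}{h\sqrt k}\qquad\text{for every path }\pi.
\]
The last term is $o(h^{-1/4})$. By \eqref{eq:scheme}, $\hat U_h(y)$ is at most twice the left side for some path lying below $y+2h\one$. For $y$ as in \eqref{eq:up} and $2h\le\eta$, the cells of that path receive mass only from $E$. This proves \eqref{eq:up} with $C_1=37$.
\end{proof}

\subsection{PDE-based ranking versus subset ranking}

We exploit the difference between $\nu$ and $\sigma$ by adding small pleats to a linear map. A pleat of width $b$ and length $l$ has weight of order $b^{1/3}l$ for sorting and $b^{1/4}l$ for the scheme. A row of pleats can have increasing weights in one sense and decreasing weights in the other.

\begin{theorem}\label{thm:fail}
For every $\eps\in(0,1)$ there is a nonempty open set $\mathcal O\subset C^\infty([0,1]^2;\R^2)$ such that the following hold for every $F\in\mathcal O$ as $n\to\infty$.
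\begin{enumerate}
\item[(i)] If $h\to0$ and $kh^{3/2}\to\infty$, then $\mathbb P(\operatorname{Acc}(\hat U_h)\le\eps)\to1$.
\item[(ii)] If $k\to\infty$, then $\mathbb P(\operatorname{Acc}(\hat u_k)\ge1-\eps)\to1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\delta=\eps/15$, $\eta=\delta^2/2$ and $K=\lceil\delta^{-2}\rceil$. Choose a smooth function $\beta(s,t)$, compactly supported in $(-1,1)^2$, such that $\beta_s$ attains $-1$ as a regular value. By Sard's theorem, a suitable multiple of any nonzero bump function will do. The curve $\Sigma_0=\{\beta_s=-1\}$ is compact, so its tangent is not everywhere parallel to the $s$-axis. It therefore contains a compact arc $A_0$ on which $\beta_{ss}\neq0$.

Let $R\ge2$ and $l>0$ be parameters. For $1\le i<K$, set $b_i=l^2R^{24i}$ and $l_i=lR^{-7i}$. Let $D_i$ be the open rectangle with center $(i/K,\delta)$ and half-sides $b_i$ and $l_i$. Define
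\[
g(x)=x_1+\sum_{i=1}^{K-1}b_i\,\beta\Big(\frac{x_1-i/K}{b_i},\frac{x_2-\delta}{l_i}\Big),\qquad
F^*=(\delta x_2+g,\ \delta x_2-g).
\]
We will fix $R$ first and then take $l$ small. As $l\to0$ the rectangles shrink to their centers, and $g-x_1$ and $g_{x_2}$ tend to zero uniformly. We may thus assume that the $D_i$ are disjoint, lie in $\K$, and that $|g_{x_2}|\le\delta/4$.

The Jacobian determinant of $F^*$ is $J=2\delta g_{x_1}$. So $\Sigma$ consists of one rescaled copy of $\Sigma_0$ in each $D_i$, and $\nabla J\ne0$ on $\Sigma$. There the two gradients are $(0,\delta\pm g_{x_2})$, with ratio in $[\frac35,\frac53]$. Moreover $N=e_2$, and $|B|$ is comparable to $|g_{x_1x_1}|/\delta$.

For any map with positively proportional gradients and $\nabla J\neq0$ on $\Sigma$, differentiating $J$ in the direction $N^\perp$ gives
\begin{equation}\label{eq:arclength}
|N\cdot dx|=\frac{|\nabla F_1|\,|\nabla F_2|\,|B|}{|\nabla J|}\,d\mathcal H^1\qquad\text{on }\Sigma.
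\end{equation}
Hence \eqref{eq:nu} and \eqref{eq:sigma} define measures with continuous densities with respect to arc length, even where $B=0$. Let $A_i\subset D_i$ be the copy of $A_0$. Note that $b_i^{1/3}l_i=l^{5/3}R^i$ and $b_i^{1/4}l_i=l^{3/2}R^{-i}$. A change of variables gives a constant $M$, depending only on $\delta$ and $\beta$, such that
\begin{equation}\label{eq:weights}
\frac1M<\frac{\nu(A_i)}{l^{5/3}R^i}\le\frac{\nu(D_i)}{l^{5/3}R^i}<M,\qquad
\frac1M<\frac{\sigma(A_i)}{l^{3/2}R^{-i}}\le\frac{\sigma(D_i)}{l^{3/2}R^{-i}}<M.
\end{equation}
Fix $R=4M^2C_1/c_1$.

For the linear map $F^0=(\delta x_2+x_1,\delta x_2-x_1)$ and any real $\gamma$, we have
\[
F^0(i/K,\delta)+\gamma\one\leqq F^0(x)\iff|x_1-i/K|+\gamma\le\delta(x_2-\delta).
\]
Every $x_1\in[0,1]$ is within $\delta^2$ of some $i/K$. So if $l$ is small and $F$ is uniformly close to $F^*$, the following hold for all $x\in\K$.
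\begin{itemize}
\item[(a)] If $x_2\ge3\delta$, there is an $i$ such that $F+\eta\one\leqq F(x)$ everywhere on $D_i$.
\item[(b)] If $F\leqq F(x)+\eta\one$ somewhere on $D_i$, then $|x_1-i/K|\le2\delta$.
\end{itemize}
Fix such an $l$. Since $\nabla J\ne0$ on $\Sigma$, the curve $\Sigma$ moves continuously in $C^1$ when $F^*$ is perturbed, and we may let the arcs $A_i$ move with it. They remain arcs of folds. By \eqref{eq:arclength}, the strict inequalities \eqref{eq:weights} persist. So do the inclusion $\Sigma\subset\bigcup D_i$ and the condition on the gradients in Lemma~\ref{lem:scheme}. Let $\mathcal O$ be the intersection of a small neighborhood of $F^*$ with an open dense set on which (G) holds, and let $F\in\mathcal O$.

Call a pair $(x,x')$ \emph{separated} if $x_2,x_2'\ge3\delta$ and $x_1'>x_1+4\delta$. For such a pair, let $j$ be the largest index with $j/K\le x_1+2\delta$. By (b), only pleats with $i\le j$ reach below $F(x)+\eta\one$, and only pleats with $i>j$ reach below $F(x')+\eta\one$. By (a), each of the two points lies above an entire pleat, with margin $\eta$. Each $F(A_i)$ is a chain, so \eqref{eq:V} and \eqref{eq:weights} give
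\begin{equation}\label{eq:gap}
V(F(x))\le2Ml^{5/3}R^j,\qquad V(F(x'))\ge M^{-1}l^{5/3}R^{j+1}\ge4Ml^{5/3}R^j .
\end{equation}
By Theorem~\ref{thm:limit}, with probability tending to one, $u_n$ ranks $F(x')$ strictly above $F(x)$ for all separated pairs. So does $\hat u_k$ if $k\to\infty$.

Under the hypotheses of (i), apply Lemma~\ref{lem:scheme} to the finitely many arcs $A_i$ and sets $\K\setminus\bigcup_{i\le j}D_i$, $j\le K-2$. With probability tending to one, every separated pair satisfies
\[
h^{1/4}\hat U_h(F(x'))\le2C_1Ml^{3/2}R^{-j-1}<c_1M^{-1}l^{3/2}R^{-j}\le h^{1/4}\hat U_h(F(x)).
\]
Thus $\hat U_h$ reverses all separated pairs.

Finally, two independent uniform points are separated, in one order or the other, with probability at least $1-14\delta>1-\eps$. The fraction of separated pairs among $\xi_1,\dots,\xi_n$ has variance $O(1/n)$. This proves (i) and (ii).
\end{proof}

Since $\mathcal O$ is open, it contains polynomial maps. The error bound proposed in~\cite{CEH2} is $C(k^{-1/4}h^{-1}+h^{1/2})$ in the plane. It tends to zero only if $h\to0$ and $kh^4\to\infty$, so part (i) covers all such choices, including the suggested rule $h=k^{-1/6}$.

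\subsection{Sparse histograms}

We next show that the exponent $3/2$ in Theorem~\ref{thm:fail} cannot be lowered.

\begin{proposition}\label{prop:sparse}
Let $m=2$ and let $F$ satisfy (G). If $k\to\infty$ and $kh^{3/2}\to0$, then
\[
\max_z\big|\sqrt k\,\hat U_h(z)/a_k-V(z)\big|\to0
\]
in probability, where $z$ ranges over the grid points.
\end{proposition}
\begin{proof}
Let $J=\det DF$, fix $R\ge1$, and let $E=\{x\in\K:|J|\le Rk^{-1/3}\}$. Call a point of the subsample \emph{clean} if it comes from $E$ and shares no row or column of cells with another point from $E$. Let $M_1$ be the number of points from $E$ that are not clean. Let $M_2$ be the largest number of points from $\K\setminus E$ on one path.

Clean points lie on a common path exactly when they form a chain, and then their cells increase strictly in both coordinates. Let $v(z)$ be the length of a longest chain of clean points below $z+h\one$. By \eqref{eq:scheme}, both $\sqrt k\,\hat U_h(z)$ and $\hat u_k(z+h\one)$ lie almost surely between $v(z)$ and $v(z)+M_1+M_2$.

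By \eqref{eq:normal} and compactness, each value of $F$ has a bounded number of preimages. So $\mu_{\K\setminus E}$ has density at most $Ck^{1/3}/R$. Since $h=o(k^{-2/3})$, we can group the cells into squares of side $w\sim\sqrt R\,k^{-2/3}$. The proof of Lemma~\ref{lem:path} applies equally to binomial counts. It gives $\E M_2\le CR^{-1/2}k^{2/3}$ for large $k$, with $C$ independent of $R$.

By \eqref{eq:normal} we also have $\nabla J\ne0$ on $\Sigma$, so $E$ receives $O(k^{2/3})$ points on average. Each $F_i$ is strictly monotone on each arc of $\Sigma\setminus Z$. For large $k$, the expected number of points from $E$ at which some $F_i$ is within $\eta$ of $F_i(Z)$ is therefore at most $\omega(\eta)k^{2/3}$, where $\omega(\eta)\to0$ as $\eta\to0$. On $\Sigma\setminus Z$, each pair $(F_i,J)$ is a system of local coordinates. So the row and the column of any remaining point from $E$ receive on average at most $C_{R,\eta}k^{2/3}h=o(1)$ other points from $E$. It follows that $\E M_1=o(k^{2/3})$.

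We now apply Theorem~\ref{thm:limit} to $\hat u_k$ and send $R\to\infty$.
\end{proof}

By \eqref{eq:gap}, in this regime the linearly interpolated $\hat U_h$ has accuracy at least $1-\eps$ for $F\in\mathcal O$, with probability tending to one. Almost every cell is then empty, even along the folds, so the histogram no longer estimates the density.

\subsection{Discussion}

For generic smooth problems with two objectives, four variables are enough for the Hamilton--Jacobi limit, and two or three are not. With two variables, solving (P) for a well-sampled histogram can produce the wrong order, whereas subset ranking has the same leading term as the exact ranks.

These results have some restrictions. The constant $\kappa$ is defined by a subadditive limit, and we do not know its value. Theorem~\ref{thm:limit} does not order points with equal values of $V$, and when $\Gamma$ is empty it says only that $u_n=o(a_n)$. Theorem~\ref{thm:fail} is asymptotic: its pleats are very small, and we make no claim about the sample size at which the reversal appears. We also do not claim that PDE-based ranking gives the wrong order when $m=3$.

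\appendix
\section*{Appendix}

We treat here the case of four or more variables. For the normal forms \eqref{eq:normal} with a continuous cutoff, continuity of the density also follows from a general theorem of Reiser~\cite{R}. The direct argument below includes the boundary of $\K$.

\begin{proposition}
Let $m\ge4$ and let $F$ satisfy (G), with $F(\K)\subset\R^2_+$. Then $X_1$ has a continuous density $f$. Consequently, by~\cite{CEH1}, $n^{-1/2}u_n$ converges almost surely and uniformly to the solution of (P).
\end{proposition}
\begin{proof}
Near a fold, scaling in \eqref{eq:normal} shows that the image of $\{r/2\le|s|\le r\}$ has density at most $Cr^{m-3}$. Summing over dyadic radii gives the same bound for $\{|s|\le r\}$. Near a cusp, use the shells from the proof of Lemma~\ref{lem:mass}. The critical points in $E_1$ are folds, so its image has bounded density. By scaling, the image of $E_\tau$ has density at most $C\tau^{3m/2-5}$, which is summable over dyadic $\tau\le1$. Hence the density contributed by the $\eta$-neighborhood of $\Sigma$ tends to zero in $L^\infty$ as $\eta\to0$.

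Now let $\chi$ be smooth and vanish near $\Sigma$. By (G), each level set of $F$ meets $\partial\K$ in a set of zero $(m-2)$-dimensional measure. Using $F_1$ and $F_2$ as local coordinates, dominated convergence shows that the image of $\chi\,dx|_\K$ has a continuous density. Thus $f$ is a limit in $L^\infty$ of continuous functions.
\end{proof}

\end{document}
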